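# What Contractions Can See: The Free Limit of a Random Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goulart, Couillet and Comon proposed to study a random tensor through the random matrices obtained by contracting it. For the spiked model they obtained fixed-point equations that describe one eigenpair among exponentially many, and they asked what selects it.

We determine what this point of view can reach. We construct a deterministic *free tensor* on a Hilbert space of trees. We prove that vectors computed from $o(N^3)$ adaptive linear measurements of a Gaussian tensor in dimension $N$ asymptotically have the contraction statistics of vectors of the free tensor. Nothing is assumed about the running time or stability of the computation. The same statistics can be produced with a bounded number of vector contractions, and the exponent 3 is optimal for third-order tensors. It follows that the fixed-point equations describe exactly the eigenpairs above the spectral edge that can be found in this way, even if the signal is disclosed. It also follows that no such algorithm finds a stable local maximum of a spherical spin glass outside the topologically trivial phase.

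## 1 Introduction

Many estimation problems ask for a low-rank tensor hidden in noise. The basic example is

$$\mathcal Y=\lambda x^{\otimes d}+\frac1{\sqrt N}\mathcal W,\tag{1}$$

where $d\ge3$, $\lambda\ge0$, $x\in\mathbb R^N$ is a unit vector and $\mathcal W$ is symmetric Gaussian noise. The critical points of the likelihood are the eigenpairs $\mathcal Y\cdot u^{d-1}=\mu u$, $\|u\|=1$.

**The fixed-point equations.** Goulart, Couillet and Comon [GCC] observed that $u$ is also an eigenvector of the matrix $\mathcal Y\cdot u^{d-2}$. The bulk spectrum of this matrix is a semicircle of radius $\beta_d=2/\sqrt{d(d-1)}$, whose Stieltjes transform we denote by $m_d$. Using Stein's lemma, they derived equations for the limits $\alpha>0$ of $\langle x,u\rangle$ and $\mu>(d-1)\beta_d$ of the eigenvalue:

$$\mu=\lambda\alpha^d-\frac1{d-1}\,m_d\Big(\frac\mu{d-1}\Big),\qquad \lambda\alpha^{d-2}=\mu+\frac1d\,m_d\Big(\frac\mu{d-1}\Big).\tag{2}$$

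They left open why a computation based on the eigenvalue equation singles out one eigenpair, and whether it can locate the maximum likelihood threshold $\lambda_c$.

Some restriction on the eigenpair is needed, because Stein's lemma can fail for a selection that jumps. At $\lambda=0$, the first equation in (2) has no solution above $(d-1)\beta_d$, yet the largest eigenvalue converges to a number $\mu_0(d)>(d-1)\beta_d$ [ABC]. This raises a general question: which vectors depending on a random tensor obey the predictions of the random matrix calculus?

**Related work.** The maximum likelihood estimator of (1) was analyzed in [JLM], and the expected number of critical points in [BMMN]. The contraction method was extended to asymmetric tensors in [SGC]. Contractions with deterministic vectors form semicircular families [AG].

A bounded number of contractions can be analyzed by Gaussian conditioning [Bo, BM] or by tree expansions [BLM, MW, JP]. Our free tensor repackages those expansions, and the attainability half of our main theorem belongs to that theory. Reductions to message passing are known for first-order methods with a bounded number of steps [CMW] and for constant-degree polynomials [MW].

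The value $(d-1)\beta_d$ is the threshold energy of the spherical $d$-spin model. It is reached by Hessian descent [Su] and low-temperature Langevin dynamics [Se], and Lipschitz algorithms cannot exceed it [HS1]. Stable local optima are conjectured to be inaccessible to all efficient algorithms [BAKZ]. On the sphere, Huang and Sellke [HS2] proved this for Langevin dynamics over bounded times and without external field. They asked about external fields and about broader classes of algorithms. Lower bounds for adaptive queries have been obtained for recovering planted signals [SER, KW, OQ].

**Summary of contributions.** Our main result, Theorem 2, describes all contraction statistics that can be produced with $o(N^3)$ adaptive linear measurements. This budget covers $o(N^2)$ steps of tensor power iteration or gradient descent. It also covers $o(N)$ contraction matrices followed by unlimited computation. The theorem is not tied to an objective function: for every goal expressed through these statistics, the whole class is no stronger than a bounded number of vector contractions.

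We then study the eigenpairs of the free tensor. This answers the selection question of [GCC] (Theorem 4), and the two questions of [HS2] for this class of algorithms (Theorem 5).

## 2 Preliminaries and main results

### 2.1 Tensors and contractions

For a real Hilbert space $\mathcal H$, let $\mathrm{Sym}^j\mathcal H\subset\mathcal H^{\otimes j}$ be the space of symmetric tensors. The *monomial* $a_1\cdots a_j$ is the orthogonal projection of $a_1\otimes\dots\otimes a_j$ onto it. Products of tensors are symmetrized in the same way.

Given an orthogonal decomposition of $\mathcal H$, monomials with different numbers of factors in some summand are orthogonal. For a subspace $\mathcal A$, $y,y'\in\mathrm{Sym}^i\mathcal A$ and $z,z'\in\mathrm{Sym}^j\mathcal A^\perp$,

$$\langle yz,y'z'\rangle=\binom{i+j}{i}^{-1}\langle y,y'\rangle\langle z,z'\rangle.\tag{3}$$

Let $T$ be a bounded symmetric $d$-linear form, viewed as a linear function of monomials. For $\zeta$ of degree $d-1$ and $y$ of degree $d-2$, the vector $T[\zeta]$ and the operator $T[y]$ are defined by

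$$\langle T[\zeta],b\rangle=T(\zeta b),\qquad\langle T[y]b,b'\rangle=T(ybb').$$

A *tree polynomial* is an expression built from vector variables by linear combinations and the operation $(a_1,\dots,a_{d-1})\mapsto T[a_1\cdots a_{d-1}]$.

### 2.2 Random tensors and adaptive measurements

As in [GCC], $\mathcal W$ is a standard Gaussian vector of the Euclidean space $\mathrm{Sym}^d\mathbb R^N$. We write $T_N(X)=\langle\mathcal W,X\rangle/\sqrt N$.

An *algorithm with $n$ measurements* observes the exact numbers $\langle\mathcal W,X_1\rangle,\dots,\langle\mathcal W,X_n\rangle$. Each tensor $X_t$ is an arbitrary Borel function of the earlier answers, and the output is a Borel function of all answers. Our bounds are uniform over algorithms, so they also cover randomized ones.

The vector $x$ is deterministic and the algorithm may depend on it. Measuring $\mathcal Y$ is then equivalent to measuring $\mathcal W$.

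### 2.3 The free tensor

Let $\mathcal F_0=\ell^2$, whose elements we call *seeds*, and put $\mathcal F_{n+1}=\mathcal F_0\oplus\mathrm{Sym}^{d-1}\mathcal F_n$. These spaces are naturally nested. Let $\mathcal F$ be the completion of their union. By construction there is an isometry

$$V:\mathrm{Sym}^{d-1}\mathcal F\to\mathcal F,\qquad V(\mathrm{Sym}^{d-1}\mathcal F_n)=\mathcal F_{n+1}\ominus\mathcal F_0 .$$

**Definition 1.** The *free tensor* is the form on $\mathcal F$ given by

$$\hat T(a_1\cdots a_d)=\frac1{\sqrt d}\sum_{i=1}^d\Big\langle V\Big(\prod_{j\ne i}a_j\Big),a_i\Big\rangle .$$

We fix a unit seed $\hat x$.

### 2.4 Main results

Fix tree polynomials $p_1,\dots,p_m$ in variables $v=(v_0,\dots,v_r)$. Write $G_N(v)$ for the Gram matrix $(\langle p_i(v),p_j(v)\rangle)_{i,j}$ computed with $T_N$, and $\hat G(v)$ for the one computed with $\hat T$. Define the compact set

$$\mathcal K=\overline{\{\hat G(\hat x,a_1,\dots,a_r):a_i\in\mathcal F,\ \|a_i\|\le1\}} .$$

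**Theorem 2.** *Let $d\ge3$ and $\varepsilon>0$.*

*(a) There is $\delta>0$ such that the following holds for all large $N$. For every unit vector $x$ and every algorithm with at most $\delta N^3$ measurements returning $u_1,\dots,u_r$ in the unit ball,*

$$\mathbb P\{\operatorname{dist}(G_N(x,u_1,\dots,u_r),\mathcal K)>\varepsilon\}\le e^{-\delta N}.$$

*(b) Every point of $\mathcal K$ is attained within $\varepsilon$, with probability tending to one, by vectors $u_i$ that are fixed tree polynomials in $x$ and finitely many deterministic orthonormal vectors of $x^\perp$.*

For the spiked model, put $\lambda_s^2=(d-1)^{d-1}/(d(d-2)^{d-2})$. The equation

$$d\lambda^2q^{d-2}(1-q)=1,\qquad\frac{d-2}{d-1}<q<1,\tag{4}$$

has a solution exactly when $\lambda>\lambda_s$, and it is unique because the left side is decreasing. Denote it by $q_\lambda$, and set

$$\mu_\lambda=\frac{1+(d-1)(1-q_\lambda)}{\sqrt{d(1-q_\lambda)}}.$$

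**Lemma 3.** *A pair with $\alpha>0$ and $\mu>(d-1)\beta_d$ solves (2) if and only if $\lambda>\lambda_s$ and $(\alpha,\mu)=(\sqrt{q_\lambda},\mu_\lambda)$.*

**Theorem 4.** *Given $d\ge3$, $\lambda\ge0$ and $\varepsilon>0$, there is $\delta>0$ such that the following holds for large $N$. Let an algorithm with at most $\delta N^3$ measurements return a unit vector $u$, and put $\mu=\mathcal Y\cdot u^d$. With probability at least $1-e^{-\delta N}$, the conditions*

$$\|\mathcal Y\cdot u^{d-1}-\mu u\|\le\delta,\qquad\mu\ge(d-1)\beta_d+\varepsilon$$

*imply that $\lambda>\lambda_s$ and that $(|\langle x,u\rangle|,\mu)$ is within $\varepsilon$ of $(\sqrt{q_\lambda},\mu_\lambda)$.*

*Conversely, if $\lambda>\lambda_s$, a bounded number of vector contractions produces such an eigenpair to any fixed accuracy, with probability tending to one.*

Finally, let $\mathcal W_p$ be independent standard Gaussian vectors of $\mathrm{Sym}^p\mathbb R^N$. Consider the spherical spin glass

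$$H(u)=\frac1{\sqrt N}\sum_{p=1}^D\gamma_p\langle\mathcal W_p,u^{p}\rangle,\qquad\xi(q)=\sum_{p=1}^D\gamma_p^2q^p,\qquad\xi''(1)>0.$$

The term $p=1$ is the external field.

**Theorem 5.** *Given $\xi$ and $\varepsilon>0$, there is $\delta>0$ such that the following holds for large $N$. Let an algorithm with at most $\delta N^3$ linear measurements of $(\mathcal W_1,\dots,\mathcal W_D)$ return a unit vector $u$, and put $\nu=\langle u,\nabla H(u)\rangle$. With probability at least $1-e^{-\delta N}$, the conditions*

$$\|\nabla H(u)-\nu u\|\le\delta,\qquad\nu\ge2\sqrt{\xi''(1)}+\varepsilon$$

*imply that $\xi'(1)>\xi''(1)$ and $|H(u)-\sqrt{\xi'(1)}|\le\varepsilon$.*

The upper edge of the bulk spectrum of the Riemannian Hessian is $2\sqrt{\xi''(1)}-\nu+o(1)$, uniformly on the sphere [Su, Lemma 3]. The two conditions thus describe the stable approximate local maxima, or "wells", of [HS2]. The inequality $\xi'(1)>\xi''(1)$ defines the topologically trivial phase.

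## 3 Eigenpairs of the free tensor

In this section we deduce Theorems 4 and 5 from Theorem 2.

### 3.1 Critical points above the edge

We treat two settings together.

- In the *pure* setting, $\mathcal F'=\mathcal F$, $\xi(q)=q^d$ and $\Phi(a)=\sqrt d\,a^{d-1}$.
- In the *mixed* setting, $d=\max(D,3)$, $\mathcal F'=\hat x^\perp$, $c_p=\gamma_p\binom dp^{1/2}$ and $\Phi(a)=d^{-1/2}\sum_pp\,c_p\,\hat x^{d-p}a^{p-1}$.

Put $f(a)=\langle V\Phi(a),a\rangle$ for $a\in\mathcal F'$. Seeds are orthogonal to the range of $V$, so $f(a)$ equals $\hat T(a^d)$ in the first setting and $\sum_pc_p\hat T(\hat x^{d-p}a^p)$ in the second. By (3), $\langle\Phi(a),\Phi(b)\rangle=\xi'(\langle a,b\rangle)$ in both.

**Lemma 6.** *Let $\nu>2\sqrt{\xi''(1)}$, and let $\theta$ be the larger root of $\theta^2-\nu\theta+\xi''(1)=0$. Suppose that unit vectors $a_n\in\mathcal F'$ and seeds $s_n\in\mathcal F'$ satisfy $s_n+\nabla f(a_n)-\nu a_n\to0$. Then*

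$$\theta a_n-s_n-V\Phi(a_n)\to0.$$

*Proof.* For a unit vector $a$, let $\Lambda=V\circ D\Phi(a)$, an operator on $\mathcal F'$. Then $\nabla f(a)=V\Phi(a)+\Lambda^*a$, and $\Lambda^*$ annihilates seeds. Differentiating $\langle\Phi(a),\Phi(b)\rangle=\xi'(\langle a,b\rangle)$ gives

$$\Lambda^*V\Phi(a)=\xi''(1)a,\qquad\|\Lambda b\|^2=\xi''(1)\|b\|^2+\xi'''(1)\langle a,b\rangle^2.\tag{5}$$

We claim that $(\Lambda-\theta)^{-1}$ exists and is bounded uniformly in $a$. Choose $\rho>0$ with $\xi''(1)+\xi'''(1)\rho^2<\theta^2$. Call $\mathcal F_k\ominus\mathcal F_{k-1}$ the $k$th level, where $\mathcal F_{-1}=0$. The operator $\Lambda$ strictly raises levels, since $b\perp\mathcal F_k$ implies $\Lambda b\perp\mathcal F_{k+1}$.

Group the levels into consecutive blocks. Take a longest run of levels on which $a$ has norm at most $\rho$ (it may be empty or infinite), then a single level, and repeat. This gives at most $2\rho^{-2}+1$ blocks, and $\Lambda$ is block triangular. Its diagonal block vanishes on a single level. By (5), its diagonal block on a run has norm at most $(\xi''(1)+\xi'''(1)\rho^2)^{1/2}<\theta$. Since $\|\Lambda\|$ and the number of blocks are bounded, the claim follows.

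Let $\theta'=\nu-\theta$ be the other root. Applying $\Lambda_n^*$ to the hypothesis and using (5) yields

$$(\Lambda_n^*-\theta)(\Lambda_n^*-\theta')a_n\to0.$$

By the claim, $\Lambda_n^*a_n-\theta'a_n\to0$. Substituting this in the hypothesis proves the lemma. ∎

### 3.2 The spiked model

*Proof of Lemma 3.* Put $\kappa=-m_d(\mu/(d-1))/(\sqrt d\,(d-1))$. The equation $\frac{\beta_d^2}4m_d(z)^2+zm_d(z)+1=0$ and the bound $|m_d|<2/\beta_d$ show that $\kappa$ is characterized by

$$\mu=\frac{1+(d-1)\kappa^2}{\sqrt d\,\kappa},\qquad0<\kappa<\frac1{\sqrt{d-1}}.\tag{6}$$

The second equation in (2) becomes $\lambda\alpha^{d-2}=1/(\sqrt d\kappa)$, and the first becomes $\mu=\lambda\alpha^d+\sqrt d\kappa$. Hence (2) is equivalent to

$$\sqrt d\,\kappa\lambda\alpha^{d-2}=1,\qquad\alpha^2+\kappa^2=1.\tag{7}$$

With $q=\alpha^2$, this is (4). ∎

*Proof of Theorem 4.* Use the three tree polynomials $x$, $u$ and $T[u^{d-1}]$. The quantities $\|u\|^2$, $\alpha=\langle x,u\rangle$, $\mu$ and the squared residual are polynomials in the entries of their Gram matrix.

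Consider a point of $\mathcal K$ with $\|u\|=1$, zero residual and $\mu>(d-1)\beta_d$. It comes from unit vectors $a_n$ with

$$d\lambda\alpha^{d-1}\hat x+\nabla f(a_n)-d\mu\,a_n\to0$$

in the pure setting. Apply Lemma 6 with $\nu=d\mu$. The number $\kappa=\sqrt d/\theta$ satisfies (6), and

$$a_n-\sqrt d\,\kappa\lambda\alpha^{d-1}\hat x-\kappa V(a_n^{d-1})\to0.$$

The inner product with $\hat x$ gives $\alpha=\sqrt d\kappa\lambda\alpha^{d-1}$. The norm then gives $\alpha^2+\kappa^2=1$. Thus $\alpha\ne0$ and (7) holds, so $\lambda>\lambda_s$ and $(|\alpha|,\mu)=(\sqrt{q_\lambda},\mu_\lambda)$.

By compactness, this conclusion holds within $\varepsilon$ for Gram matrices sufficiently close to $\mathcal K$ that have $\|u\|=1$, sufficiently small residual and $\mu\ge(d-1)\beta_d+\varepsilon$. Theorem 2(a) now gives the first assertion.

Conversely, let $\alpha=\sqrt{q_\lambda}$ and $\kappa=\sqrt{1-q_\lambda}$. The map $a\mapsto\alpha\hat x+\kappa V(a^{d-1})$ preserves the unit sphere of $\mathcal F$. Its Lipschitz constant there is at most $\kappa\sqrt{d-1}<1$, because $1-c^{d-1}\le(d-1)(1-c)$ on $[-1,1]$. Its fixed point $a$ satisfies $V^*a=\kappa a^{d-1}$, so

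$$\sqrt d\,\hat T[a^{d-1}]=(a-\alpha\hat x)/\kappa+(d-1)\kappa a.$$

By (6) and (7), $\lambda\alpha^{d-1}\hat x+\hat T[a^{d-1}]=\mu_\lambda a$. Apply Theorem 2(b) and normalize the output. ∎

### 3.3 Mixed models

*Proof of Theorem 5.* Write $\mathbb R^{N+1}=\mathbb R^N\oplus\mathbb Rx$, and let $\mathcal W$ be standard Gaussian in $\mathrm{Sym}^d\mathbb R^{N+1}$. By (3), the formulas

$$\langle\mathcal W_p,X\rangle=\binom dp^{1/2}\langle\mathcal W,x^{d-p}X\rangle$$

define independent standard Gaussian tensors. Measurements of these tensors are measurements of $\mathcal W$. Up to the factor $\sqrt{(N+1)/N}$,

$$H(u)=\sum_pc_pT_{N+1}(x^{d-p}u^p),\qquad\nabla H(u)=(I-xx^{\mathsf T})\sum_pp\,c_pT_{N+1}[x^{d-p}u^{p-1}].$$

All quantities in the theorem are therefore continuous functions of the Gram matrix of $x$, $u$ and the vectors $T[x^{d-p}u^{p-1}]$.

Consider a point of $\mathcal K$ with $\|u\|=1$, $\langle x,u\rangle=0$, zero residual and $\nu>2\sqrt{\xi''(1)}$. Lemma 6, in the mixed setting with $s_n=0$, gives $\theta a_n-V\Phi(a_n)\to0$. Hence $\xi'(1)=\theta^2>\xi''(1)$ and $f(a_n)\to\theta$. Compactness and Theorem 2(a) finish the proof. ∎

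### 3.4 Discussion

For $\lambda>\lambda_c$, the limiting squared alignment of the maximum likelihood estimator maximizes $\lambda^2q^d+\log(1-q)+q$ [JLM]. The only interior local maximum of this function is $q_\lambda$. By (4), the limiting eigenvalue $\sqrt d(1+\lambda^2q^{d-1})/\sqrt{1+d\lambda^2q^{d-1}}$ given there equals $\mu_\lambda$. Lemma 3 thus confirms, for every $d$, the agreement conjectured in [GCC].

Theorem 4 explains why the solution of (2) appears at $\lambda_s$ and shows no change at $\lambda_c$. Below $\lambda_c$, the maximum likelihood estimator has vanishing alignment and eigenvalue $\mu_0(d)>(d-1)\beta_d$. It has no counterpart in the free tensor, and $o(N^3)$ measurements cannot find it.

For $d=3$, about $N^3/6$ measurements reveal the whole tensor and hence this estimator. The exponent in Theorems 2 and 4 is therefore optimal for $d=3$. We do not determine the optimal exponent for $d\ge4$, and our proof gives no explicit value of $\delta$.

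## 4 Proof of the main result

We prove Theorem 2(a) here, and part (b) in Appendix B.

We decompose the output according to the time at which each component becomes computable with $o(N)$ bits of outside help. Each resulting layer is either small or unaffected, at third order, by the measurements made so far. Layers of the second kind are governed by independent GOE matrices, and small layers contribute little in total.

The decomposition follows the energy-increment and ultraproduct approach to regularity lemmas [FK, ES]. Lemma 8 is in the spirit of the low-complexity gradients of [CD].

### 4.1 Passing to a limit

Suppose that (a) fails for some $\varepsilon$. Along a sequence of dimensions, there are then algorithms with $n=o(N^3)$ measurements whose failure events have probability $e^{-o(N)}$.

Let $\Omega_N$ carry $\mathcal W$ and an independent copy $\widetilde{\mathcal W}$, and let $\Omega$ be the disjoint union of these spaces. Call a measurable set *negligible* if its probability in $\Omega_N$ is at most $e^{-cN}$ for some $c>0$ and all large $N$. Negligible sets form an ideal that does not contain the failure event. Hence some ultrafilter $\mathscr U$ of measurable sets contains the failure event and no negligible set. From now on, $\lim$ is taken along $\mathscr U$, and "a.e." means on a set of $\mathscr U$.

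We will use the following *gluing* device. Given $U_1,U_2,\ldots\in\mathscr U$, let $\iota(\omega)$ be the largest $i\le N$ with $\omega\in U_1\cap\dots\cap U_i$. Then $\iota$ is defined a.e. and $\lim\iota=\infty$.

Let $\mathcal H$ be the space of measurable maps $v$ with values in $\mathbb R^N$ on $\Omega_N$ and $\lim\|v\|<\infty$. Give it the inner product $\lim\langle v,w\rangle$, and identify maps at distance zero. It is complete: a sequence with $\lim\|v_i-v_{i+1}\|<2^{-i}$ converges to $v_\iota$, where $U_i=\{\|v_i-v_{i+1}\|\le2^{-i}\}$. By (G1) of Appendix A, $T=\lim T_N$ is a bounded form on $\mathcal H$.

By polarization, the vectors $p_i(x,u)$ can be computed from $x,u_1,\dots,u_r$ by finitely many linear combinations and operations $a\mapsto T[a^{d-1}]$. Let $\Sigma\subset\mathcal H$ be the finite set of vectors in this computation. After adding $O(N)$ measurements, we may assume that the algorithm returns all of them. Constants $C$ depend only on $d$ and this computation.

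**Proposition 7.** *For each $\rho\in(0,1)$ there are an orthogonal projection $a\mapsto a'$ of $\mathcal H$, a finite-dimensional space $\mathcal A\supset\{a':a\in\Sigma\}$ and a linear isometry $J:\mathcal A\to\mathcal F$ such that $x'=x$, $Jx=\hat x$ and, for $a\in\Sigma$,*

$$\|a-a'\|\le C\rho,\qquad\big\|\hat T[(Ja')^{d-1}]-JP_{\mathcal A}T[a'^{\,d-1}]\big\|\le C\rho.$$

Here $P_{\mathcal A}$ is the orthogonal projection onto $\mathcal A$. The proposition proves (a). Indeed, induction along the computation shows that $p_i(\hat x,Ju_1',\dots,Ju_r')$ is within $C\rho$ of $J(p_i(x,u)')$. Letting $\rho\to0$ gives $\lim G_N(x,u)\in\mathcal K$. This is impossible, since the failure event belongs to $\mathscr U$.

### 4.2 Known and unknown vectors

An *advice* is a measurable map $\mathfrak a:\Omega\to\mathbb N$ with $\lim N^{-1}\log\mathfrak a=0$. It may depend on the tensors in any way. Finitely many advices can be encoded as one.

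A *state* consists of an advice $\mathfrak a$ and measurement procedures $\pi_{N,a}$, $a\in\mathbb N$, that make at most $n+O(N^2)$ measurements, uniformly in $a$. Let $\Pi$ be the orthogonal projection onto the span of the tensors measured by $\pi_{N,\mathfrak a}$. Its rank is $o(N^3)$.

A random object is *known* in the state if it a.e. equals $f_{N,\mathfrak a,\mathfrak b}(\text{answers of }\pi_{N,\mathfrak a})$, for some advice $\mathfrak b$ and Borel maps $f_{N,a,b}$. Known vectors form a subspace $\mathcal G\subset\mathcal H$, with orthogonal projection $P$. It is closed: glue a sequence of known approximations, including the condition $\log\mathfrak b_i\le N/i$ in $U_i$, and use the advice $(\iota,\mathfrak b_\iota)$.

A union bound gives the following *transfer principle*. Suppose that events $B_{N,a,b}$ have probability at most $e^{-cN}$ for large $N$, uniformly in $a,b$. Then a.e. the event $B_{N,\mathfrak a,\mathfrak b}$ does not occur, because $\mathfrak a,\mathfrak b\le e^{cN/3}$ a.e.

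**Lemma 8.** *Let $\Gamma$ be a known operator on $(\mathbb R^N)^{\otimes j}$, $j\ge1$, with $0\preceq\Gamma\preceq I$ and $\lim N^{-j}\operatorname{tr}\Gamma=0$. If $b=b_1\otimes\dots\otimes b_j$ with all $b_i\in\mathcal G^\perp$, then $\lim\langle b,\Gamma b\rangle=0$.*

*Proof.* Assume $\|b_i\|\le1$ everywhere. Let $Xz=z\otimes b_2\otimes\dots\otimes b_j$ and $w=X^*\Gamma b$. Since $\langle b,\Gamma b\rangle=\langle b_1,w\rangle$, it suffices to prove that $w\in\mathcal G$.

Put $\eta=N^{-1}\operatorname{tr}X^*\Gamma X$. Then $\lim\eta=0$. For $j=1$ this is the hypothesis. For $j>1$ it is the induction hypothesis, applied to the normalized partial trace of $\Gamma$ over the first factor. Set

$$\vartheta=(\eta+1/N)^{1/(2j)},\qquad s=\lceil\sqrt{\vartheta N}\rceil,$$

and work at a fixed $\omega$ with $\vartheta\le1$.

The vector $w$ is multilinear in $2j-1$ vector arguments. Round every coordinate of every argument, independently and without bias, to a neighboring multiple of $1/s$. Let $\tilde w$ be the result. Independence gives

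$$\mathbb E\|\tilde w-w\|^2\le\sum_{S\ne\emptyset}(\vartheta N)^{-|S|}\|\Gamma_S\|_{\mathsf F}^2.$$

Here $\Gamma_S$ is obtained by leaving the output and the arguments in $S$ uncontracted. It is an $N^k\times N^l$ matrix of norm at most one, with $k+l=|S|+1$. Thus $\|\Gamma_S\|_{\mathsf F}^2\le N^{\min(k,l)}\le N^{|S|-1}$ unless $k=l=1$. In that case $\|\Gamma_S\|_{\mathsf F}^2\le\|\Gamma^{1/2}X\|_{\mathsf F}^2=\eta N$. Every term in the sum is therefore at most $\vartheta$.

After multiplication by $s$, the rounded arguments form an integer vector of expected $\ell^1$ norm at most $2js\sqrt N$. By Markov's inequality, some outcome has $\ell^1$ norm at most $6js\sqrt N$ and $\|\tilde w-w\|^2\le3\cdot4^j\vartheta$.

Enumerate $\mathbb Z^{(2j-1)N}$ by increasing $\ell^1$ norm, and take the first vector achieving this error bound. Its $\ell^1$ norm is $o(N)$, so its index is $e^{o(N)}$. This index and $s$ form an advice. Hence $w\in\mathcal G$. ∎

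Define $\mathcal W'=(I-\Pi)\mathcal W+\Pi\widetilde{\mathcal W}$. For each fixed value of the advice, (G2) shows that $\mathcal W'$ is standard Gaussian and independent of the answers. By (G1) and transfer, it defines a bounded form $T'$ on $\mathcal H$.

**Lemma 9.** *If $X$ is a monomial of degree $d$ in $\mathcal H$ and $\lim\|\Pi X\|=0$, then $T(X)=T'(X)$.*

*Proof.* Fix the advice. For deterministic $X$, (G2) shows that $\langle\Pi\mathcal W,X\rangle$ is the final value of a martingale with conditionally Gaussian increments and total conditional variance $\|\Pi X\|^2$. Hence

$$\mathbb P\{|\langle\Pi\mathcal W,X\rangle|\ge s,\ \|\Pi X\|\le v\}\le2e^{-s^2/(2v^2)}.$$

Take $v=1$ and a $1/(2d)$-net of the unit ball in each factor. This shows that $\Pi\mathcal W$ has norm at most $C\sqrt N$ as a multilinear form, outside an exponentially unlikely event.

Now fix $v\in(0,1)$ and take $v$-nets. Outside another exponentially unlikely event,

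$$|\langle\Pi\mathcal W,X\rangle|\le Cv\sqrt{N\log(3/v)}$$

for all monomials with factors in the unit ball and $\|\Pi X\|\le v$. The same holds for $\Pi\widetilde{\mathcal W}$. Apply transfer and let $v\to0$. ∎

### 4.3 One layer

A finite-dimensional space $\mathcal A\subset\mathcal G$ is *exposed* if, for each monomial $y$ of degree $d-2$ in $\mathcal A$, the matrix $T_N[y]$ is at vanishing operator distance from a known symmetric matrix. Then $T[y]$ preserves $\mathcal G$, and so commutes with $P$.

A finite-dimensional space $\mathcal E\subset\mathcal G\ominus\mathcal A$ is *fresh over $\mathcal A$* if $\lim\|\Pi X\|=0$ for every degree-$d$ monomial $X$ whose factors lie in $\mathcal A\cup\mathcal E\cup\mathcal G^\perp$, with at most $d-3$ in $\mathcal A$ and at most two in $\mathcal G^\perp$. Both properties pass to subspaces, and $\mathcal E=0$ is always fresh.

For such a pair, let $\mathscr Y=\mathrm{Sym}^{d-2}(\mathcal A\oplus\mathcal E)$. Let $\mathscr Z$ be the span of the degree-$(d-1)$ monomials in $\mathcal A\cup\mathcal E$ with at least two factors in $\mathcal E$. For $y\in\mathscr Y$ and $\zeta\in\mathscr Z$, define

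$$S(y)=(I-P)T[y]\big|_{\mathcal G^\perp},\qquad g(\zeta)=(I-P)T[\zeta].$$

We compare these with their counterparts on a full Fock space:

$$\mathcal M=\bigoplus_{k\ge0}\mathscr Y^{\otimes k}\otimes(\mathscr Z\oplus\ell^2),\qquad\hat S(y)=\frac{\beta_d}2(L_y+L_y^*),\qquad\hat g(\zeta)=\frac\zeta{\sqrt d},\tag{8}$$

where $L_yc=y\otimes c$.

**Lemma 10.** *Let $\mathcal A$ be exposed and $\mathcal E$ fresh over $\mathcal A$.*

*(i) $T$ vanishes on monomials in $\mathcal A\cup\mathcal E$ with at least three factors in $\mathcal E$.*

*(ii) Let $\mathcal B\subset\mathcal G^\perp$ be finite-dimensional and $\eta>0$. There is a linear isometry $J$ from the span of $\mathcal B$, $S(\mathscr Y)\mathcal B$ and $g(\mathscr Z)$ into $\mathcal M$ such that, for $b\in\mathcal B$,*

$$\|JS(y)b-\hat S(y)Jb\|\le\eta\|y\|\|b\|,\qquad\|Jg(\zeta)-\hat g(\zeta)\|\le\eta\|\zeta\|.$$

*Proof.* In (i), Lemma 9 lets us replace $T$ by $T'$. The monomial is known and $\mathcal W'$ is independent of the answers. A Gaussian tail bound and transfer give the value zero.

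For (ii), fix orthonormal bases of $\mathcal A$ and $\mathcal E$. Their normalized monomials give orthonormal bases $(y_i)$ of $\mathscr Y$ and $(\zeta_j)$ of $\mathscr Z$. Put

$$S_i=\frac2{\beta_d}S(y_i),\qquad g_j=\sqrt d\,g(\zeta_j),\qquad s_i=L_{y_i}+L_{y_i}^*.$$

The $s_i$ are free semicircular operators, whose joint law we denote by $\tau$. We claim that, for every noncommutative polynomial $p$ and every self-adjoint matrix $Q$ of such polynomials,

$$\langle g_j,p(S)g_l\rangle=\delta_{jl}\tau(p),\qquad Q(s)\succeq0\ \Longrightarrow\ Q(S)\succeq0.\tag{9}$$

*Step 1: reduction to matrices.* Fix $p$, a matrix $Q$ with $Q(s)\succeq0$, and a tuple $b$ of vectors of $\mathcal G^\perp$ on which to test $Q(S)$. Let $\mathcal C\subset\mathcal G^\perp$ be the finite set obtained from $b$ and the $g_j$ by applying words in $S$ of length at most $\max(\deg p,\deg Q)$. Call $i$ *old* if all factors of $y_i$ lie in $\mathcal A$, and *new* otherwise.

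By freshness and Lemma 9, replacing $T$ by $T'$ changes neither the $g_j$ nor the new $S_i$. Let $U\subset\mathcal G$ be spanned by $\mathcal A$, $\mathcal E$, the vectors $PT'[\zeta_j]$, and the vectors $PT'[y_i]c$ with $i$ new and $c\in\mathcal C$. Represent $U$ by a known orthonormal frame in $\mathbb R^N$ that begins with the chosen bases.

On the orthogonal complement of this frame, define:

- $A_i$, for old $i$, as the compression of the known approximation to $\frac2{\beta_d}T_N[y_i]$;
- $B_i$, for new $i$, as the compression of $\frac2{\beta_d\sqrt N}\mathcal W'\cdot y_i$;
- $h_j$ as the projection of $\sqrt{d/N}\,\mathcal W'\cdot\zeta_j$.

If $Pv\in U$, then $P_Uv=Pv$. Consequently $h_j$ represents $g_j$, and $(A,B)$ acts as $S$ on $\mathcal C$.

Fix the advice and condition on the answers. By (3), the $B_i$ and $h_j$ are then independent GOE matrices and Gaussian vectors, normalized as in (G4).

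*Step 2: correcting the old matrices.* Fix $\epsilon>0$. Call a triple $(A,B,h)$ *good* if all its members have norm at most 3 and

$$Q(A,B)\succeq-\epsilon I,\qquad|\langle h_j,p(A,B)h_l\rangle-\delta_{jl}\tau(p)|\le\epsilon\quad\text{for all }j,l.$$

Let $\mathscr A_N$ be the set of tuples $A$ for which independent Gaussian $(B,h)$ give a good triple with probability at least $1/2$. This set is compact and invariant under orthogonal conjugation. By (G4) and Fubini's theorem, its GOE measure tends to one.

For a deterministic frame, the old contractions of $\mathcal W$, normalized and compressed as above, are independent GOE matrices. By (G3), their Frobenius distance to $\mathscr A_N$ exceeds $v\sqrt N$ with probability at most $e^{-cv^2N^2}$.

A $v$-net of the frames has $e^{O(N)}$ elements. Two frames at distance $v$ differ by an orthogonal matrix within $O(v)$ of the identity. By (G1), their compressed contractions are conjugate up to an error $O(v)$ in operator norm, hence $O(v\sqrt N)$ in Frobenius norm. A union bound therefore covers all frames. As $v$ is arbitrary,

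$$\lim N^{-1/2}\operatorname{dist}_{\mathsf F}(A,\mathscr A_N)=0.$$

Let $\tilde A$ be a Borel choice of nearest point in $\mathscr A_N$. It is known. Lemma 8 with $j=1$, applied to a multiple of $(A_i-\tilde A_i)^2$, shows that $\tilde A_i=A_i$ on $\mathcal G^\perp$. So $(\tilde A,B)$ also acts as $S$ on $\mathcal C$.

Conditionally on the answers, (G3) puts $(\tilde A,B,h)$ within Euclidean distance $v$ of a good triple with probability at least $1-e^{-cv^2N}$. Apply transfer, then let $v\to0$ and $\epsilon\to0$. This proves (9).

*Step 3: construction of $J$.* Let $\mathcal N$ be the closed $S$-invariant space generated by the $g_j$. By (9), the assignment $p(S)g_j\mapsto p(s)\zeta_j$ defines an isometry $J_0:\mathcal N\to\bigoplus_k\mathscr Y^{\otimes k}\otimes\mathscr Z$ that intertwines $S$ and $s$.

On the invariant complement of $\mathcal N$ we use the usual separation argument for weak containment. Let $(b_l)$ be a basis of $\mathcal B$, and put $b_l^\circ=b_l-P_{\mathcal N}b_l$. The Gram matrices of families $(c_l,s_ic_l)_{i,l}$, with $c_l\in\bigoplus_k\mathscr Y^{\otimes k}\otimes\ell^2$, form a convex cone, since we may take direct sums. A linear functional nonnegative on this cone has the form $\langle c,Q(s)c\rangle$ with $Q(s)\succeq0$. By (9), it is nonnegative on the Gram matrix of $(b_l^\circ,S_ib_l^\circ)$. That matrix thus lies in the closure of the cone.

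Put $\hat b_l=J_0P_{\mathcal N}b_l+c_l$. For suitable $c_l$, the families $(b_l,S_ib_l,g_j)$ and $(\hat b_l,s_i\hat b_l,\zeta_j)$ have arbitrarily close Gram matrices. Each family is isometric to the columns of the square root of its Gram matrix. Hence an isometry brings the first family arbitrarily close to the second, which proves (ii). ∎

### 4.4 Decomposing the output into layers

Given components $a_k$, write $a_{<k}$ and $a_{\le k}$ for their partial sums, and put

$$\zeta_k(a)=a_{\le k}^{d-1}-a_{<k}^{d-1}-(d-1)a_{<k}^{d-2}a_k.$$

This is the sum of the terms of $a_{\le k}^{d-1}$ with at least two factors $a_k$.

**Lemma 11.** *For $\rho\in(0,1)$, there are states $0,\dots,K$ with spaces $\mathcal G_0\subset\dots\subset\mathcal G_K$ and projections $P_k$, finite-dimensional spaces $\mathcal E_k\subset\mathcal G_k\ominus\mathcal G_{k-1}$, and an orthogonal projection $a\mapsto a'$ with the following properties. Here $\mathcal G_{-1}=\mathcal E_{K+1}=0$ and $\mathcal A_k=\mathcal E_0\oplus\dots\oplus\mathcal E_k$.*

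*(i) For $a\in\Sigma$, we have $a'=\sum_ka_k$ with $a_k\in\mathcal E_k$, and $\|a-a'\|\le C\rho$. Also $x'=x\in\mathcal E_0$.*

*(ii) The space $\mathcal A_{k-1}$ is exposed in state $k$.*

*(iii) Each $k$ is labeled fresh or quiet. If it is fresh, then $\mathcal E_k$ is fresh over $\mathcal A_{k-1}$ in state $k$. If it is quiet, then $\|a_k\|,\|a_{k+1}\|\le\rho$ for all $a\in\Sigma$.*

*(iv) For $a\in\Sigma$ and $1\le k\le K+1$, the vector*

$$w_k=(I-P_{k-1})T\big[\zeta_{k-1}(a)+(d-1)a_{<k}^{d-2}a_k\big]$$

*satisfies $\operatorname{dist}(w_k,\mathcal E_k)\le C\rho\|a_{k-1}\|$.*

*Proof.* For an orthogonal projection $R$, write $|R|^2=\sum_{a\in\Sigma}\|Ra\|^2$. Put $R_k=P_k-P_{k-1}$. We first construct finite-dimensional spaces $\mathcal D_k\subset\operatorname{ran}R_k$, and later trim them to obtain $\mathcal E_k$.

State 0 makes no measurement. Set $t_0=0$ and $\mathcal D_0=\operatorname{span}R_0\Sigma$.

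Given state $k-1$, choose a known basis of $\mathcal D_{<k}=\bigoplus_{l<k}\mathcal D_l$ and add its advice to the state. Measure the matrices $T_N[y]$ for all monomials $y$ of degree $d-2$ in this basis. Then resume the original algorithm until it has made $t$ of its own measurements. Here $t$ is any measurable integer-valued function with $t_{k-1}\le t\le n$, supplied as advice.

This defines states with projections $P(t)$ and $\Pi(t)$, and $\mathcal D_{<k}$ is exposed in each. Any two times are a.e. comparable, and $P(t)$ increases with $t$. Call $t$ *early* if $|P(t)-P_{k-1}|<\rho^2$, and *late* otherwise. State $k$ is the state at a time $t_k$ chosen by one of three rules.

*Plain step.* If $|R_{k-1}|\ge\rho^2$ or $t_{k-1}$ is late, take $t_k=t_{k-1}$. Then $\Pi(t_k)$ is already known in state $k-1$.

Let $y$ be a monomial with $d-j$ known factors of norm at most one, where $j\ge3$. The quadratic form $Z\mapsto\|\Pi(t_k)(yZ)\|^2$ on $(\mathbb R^N)^{\otimes j}$ is at most $\|Z\|^2$. Its trace is at most $\operatorname{rank}\Pi(t_k)=o(N^3)$. Lemma 8, applied in state $k-1$, shows that every finite-dimensional subspace of $\operatorname{ran}R_k$ is fresh over $\mathcal D_{<k}$ in state $k$.

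*Final step.* If the step is not plain and $n$ is early, take $t_k=n$ and stop with $K=k$.

*Batch step.* Otherwise $t_{k-1}$ is early and $n$ is late. Let $P^-$ be the supremum of $P(t)$ over early times, and $P^+$ its infimum over late times. These are strong limits of monotone families. Put $R_k^+=P^+-P^-$ and

$$\mathcal D_k^+=\operatorname{span}\{R_k^+a,\ T[y]R_k^+a:\ a\in\Sigma,\ y\in\mathrm{Sym}^{d-2}\mathcal D_{<k}\}.$$

Each such $T[y]$ commutes with every $P(t)$, so $\mathcal D_k^+\subset\operatorname{ran}R_k^+$. We look for a late time at which this space is still fresh.

Fix representatives of norm at most one for bases of $\mathcal D_{<k}$ and $\mathcal D_k^+$, those of $\mathcal D_{<k}$ being known. With $(e_i)$ the standard basis of $\mathbb R^N$, define pointwise on $\Omega$

$$E(t)=\sum_{f=0}^2\sum_XN^{-f}\sum_{i_1,\dots,i_f}\|\Pi(t)(Xe_{i_1}\cdots e_{i_f})\|^2.$$

Here $X$ runs over the basis monomials of degree $d-f$ with at most $d-3$ factors in $\mathcal D_{<k}$. The function $E$ is nondecreasing.

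If $t$ is early, then $\Pi(t+1)$ is known at time $t$, while $\mathcal D_k^+\perp\operatorname{ran}P(t)$. Consider the term of $E(t+1)$ indexed by $(f,X)$. It is a known quadratic form of norm at most one, evaluated at the tensor product of the $j\ge3-f$ factors of $X$ that lie in $\mathcal D_k^+$. Its trace is at most $N^{-f}\operatorname{rank}\Pi(t+1)=o(N^j)$. Lemma 8 gives

$$\lim E(t+1)=0\quad\text{for every early }t.\tag{10}$$

Choose a late $t'$ with $|P(t')-P^+|\le\rho^2$. Let $\sigma_i(\omega)$ be the largest $t\in[t_{k-1},t']$ with $E(t)\le1/i$. It exists a.e. by (10). If $\sigma_i$ were early, then a.e. $\sigma_i<t'$ and $E(\sigma_i+1)>1/i$, contradicting (10). So $\sigma_i$ is late, and $P^+\Sigma$ is known at time $\sigma_i$.

Glue over the sets on which $E(\sigma_i)\le1/i$ and $P^+\Sigma$ is computed at time $\sigma_i$ with error at most $1/i$ and advice at most $e^{N/i}$. At time $t_k=\sigma_\iota$, the set $P^+\Sigma$ is then known, and $\lim E(t_k)=0$. It follows that

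$$|P(t_k)-P_{k-1}|\ge|P^+-P_{k-1}|\ge\rho^2.$$

Thus $t_k$ is late, and $\mathcal D_k^+$ is known in state $k$.

Switch to known representatives of $\mathcal D_k^+$, which preserves $\lim E(t_k)=0$. For $f=1,2$, apply Lemma 8 in state $k$ to the form $Z\mapsto\|\Pi(t_k)(XZ)\|^2$ on $(\mathbb R^N)^{\otimes f}$. Its normalized trace is at most $E(t_k)$. Together with the terms $f=0$, this proves that $\mathcal D_k^+$ is fresh over $\mathcal D_{<k}$. Moreover $|R_k-R_k^+|\le2\rho^2$, because $|P^--P_{k-1}|\le\rho^2$ and $t_k\le t'$.

*Completing a step.* In all three cases, let $\mathcal D_k$ be spanned by $R_k\Sigma$, by $\mathcal D_k^+$ if it is defined, and by the vectors

$$R_kT[yb],\qquad y\in\mathrm{Sym}^{d-2}\mathcal D_{<k},\quad b\in\mathcal D_{<k}\cup R_k\Sigma.$$

Every nonfinal step has $\max(|R_{k-1}|,|R_k|)\ge\rho^2$, while $\sum_k|R_k|^2\le C$. The construction therefore stops. Since $t_K=n$, we have $\Sigma\subset\mathcal G_K$.

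*Trimming.* Call a batch step *loud* if $\max(|R_k|,|R_{k+1}|)>\rho$. There are at most $C\rho^{-2}$ loud steps. For these, put $\mathcal E_k=\mathcal D_k^+$ and $a_k=R_k^+a$. For all other steps, put $\mathcal E_k=\mathcal D_k$ and $a_k=R_ka$. Then $a'=\sum_ka_k$ defines an orthogonal projection, and $\|a-a'\|^2\le C\rho^{-2}\rho^4$ on $\Sigma$.

Label step 0, the plain steps and the loud steps fresh. Label the others quiet. This gives (i)–(iii).

If $k\le K$ is not loud, then (ii) and the definition of $\mathcal D_k$ give $w_k\in\mathcal E_k$. If $k$ is loud or $k=K+1$, then $T[a_{<k}^{d-2}a_k]\in\mathcal E_k$ and $\|a_{k-1}\|<\rho^2$. The remaining term of $w_k$ has norm at most $C\|a_{k-1}\|^2$. This proves (iv). ∎

### 4.5 Embedding the layers in the free tensor

*Proof of Proposition 7.* Take the layers of Lemma 11, and put $\mathcal A=\mathcal A_K$. Let $\mathscr Y_k,\mathscr Z_k$ be the spaces associated in Section 4.3 with $(\mathcal A_{k-1},\mathcal E_k)$. Split $\mathcal F_0$ into orthogonal infinite-dimensional spaces $\mathcal S_0,\dots,\mathcal S_{K+1}$ with $\hat x\in\mathcal S_0$.

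*Step 1: construction.* We construct mutually orthogonal spaces $\mathcal M_k\subset\mathcal F$ with $J\mathcal E_k\subset\mathcal M_k$. Start with $\mathcal M_0=\mathcal S_0$ and any isometry $J:\mathcal E_0\to\mathcal M_0$ sending $x$ to $\hat x$. In expressions evaluated in $\mathcal F$, we identify vectors with their images under $J$.

Suppose that $J$ is defined on $\mathcal A_k$. Let $\mathcal M_{k+1}$ be the smallest closed space containing $\mathcal S_{k+1}\oplus V\mathscr Z_k$ and invariant under

$$L_yb=\sqrt{d-1}\,V(yb),\qquad y\in\mathscr Y_k.$$

Writing $\mathscr Y_k\mathcal M_{k+1}$ for the closed span of the products, we have

$$V^*\mathcal M_{k+1}=\mathscr Z_k+\mathscr Y_k\mathcal M_{k+1}.\tag{11}$$

Let $\mathcal M_{\le k}$ be the sum of the earlier spaces. By the earlier instances of (11), $V^*\mathcal M_{\le k}$ is spanned by monomials with all factors in $\mathcal M_{\le k}$ and at most one in $\mathcal M_k$. These are orthogonal to $\mathscr Z_k$, and to $yb$ whenever $b\perp\mathcal M_{\le k}$. Hence $\mathcal M_{k+1}\perp\mathcal M_{\le k}$.

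By (3), $\langle L_yb,L_{y'}b'\rangle=\langle y,y'\rangle\langle b,b'\rangle$ on $\mathcal M_{k+1}$. Also $L_yb\perp\mathcal S_{k+1}\oplus V\mathscr Z_k$. So $\mathcal M_{k+1}$ is a copy of the space (8), with $\hat g(\zeta)=V\zeta/\sqrt d$.

Apply Lemma 10 in state $k$ with $\mathcal B=\mathcal E_{k+1}$. If $k$ is fresh, use the pair $(\mathcal A_{k-1},\mathcal E_k)$. If $k$ is quiet, use $(\mathcal A_{k-1},0)$, whose Fock space is naturally a subspace of $\mathcal M_{k+1}$. Call the resulting isometry $J_{k+1}$, and extend $J$ by its restriction to $\mathcal E_{k+1}$. We take $\eta$ so small, depending on $K$, that the errors from Lemma 10 total at most $\rho$ in each estimate below.

*Step 2: comparison inside $J\mathcal A$.* Consider a monomial of degree $d$ whose factors lie in individual layers. By Definition 1 and (11), only factors in its highest layer can contribute as the argument outside $V$. There are three cases.

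- *At least three factors lie in the highest layer.* Then $\hat T$ vanishes. So does $T$ if this layer is fresh, by Lemma 10(i).
- *The monomial is $ybb'$, with $y\in\mathscr Y_k$ and $b,b'\in\mathcal E_{k+1}$.* The two values are $\langle b,S(y)b'\rangle$ and $\langle b,\hat S(y)b'\rangle$. They agree up to $O(\eta)$ if $k$ is fresh or $y$ has no factor in $\mathcal E_k$.
- *The monomial is $\zeta b$, with $\zeta\in\mathrm{Sym}^{d-1}\mathcal A_k$ and $b\in\mathcal E_{k+1}$.* If $\zeta$ has at most one factor in $\mathcal E_k$, both values vanish, by Lemma 11(ii) and (11). Otherwise they are $\langle g(\zeta),b\rangle$ and $\langle\hat g(\zeta),b\rangle$, which agree up to $O(\eta)$ if $k$ is fresh.

The only unmatched monomials thus have their third-highest factor in a quiet layer $l$, and their highest in layer $l$ or $l+1$.

Let $a\in\Sigma$, let $z=\sum_kz_k\in\mathcal A$ be a unit vector, and expand $a'^{\,d-1}z$ by layers. For fixed $l$, sum over the layers below $l$ in each argument. This leaves a number of unmatched monomials that depends only on $d$. Each has at least three factors in $\mathcal E_l\oplus\mathcal E_{l+1}$.

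Put $m_l=\|a_l+a_{l+1}\|$. Then $m_l\le2\rho$ for quiet $l$, and $\sum_lm_l^2\le C$. Since both forms are bounded, the unmatched terms contribute at most

$$C\sum_{l\text{ quiet}}m_l^2\big(m_l+\|z_l+z_{l+1}\|\big)\le C\rho$$

by Cauchy–Schwarz. Consequently,

$$\big\|P_{J\mathcal A}\hat T[(Ja')^{d-1}]-JP_{\mathcal A}T[a'^{\,d-1}]\big\|\le C\rho.\tag{12}$$

*Step 3: the component outside $J\mathcal A$.* Let $z\perp J\mathcal A$. By Definition 1,

$$\sqrt d\,\hat T(a'^{\,d-1}z)=\langle V(a'^{\,d-1}),z\rangle+(d-1)\sum_k\langle a'^{\,d-2}z,V^*a_k\rangle.$$

In the first term, use $a'^{\,d-1}=\sum_k[\zeta_k(a)+(d-1)a_{<k}^{d-2}a_k]$. In the second, (11) lets us replace $a'^{\,d-2}z$ by $a_{<k}^{d-2}\,P_{\mathcal M_k}z$. We obtain

$$\hat T(a'^{\,d-1}z)=\sum_{k=1}^{K+1}\langle\hat w_k,z\rangle,\qquad\hat w_k=\hat g(\zeta_{k-1}(a))+(d-1)\hat S(a_{<k}^{d-2})a_k\in\mathcal M_k.$$

If $k-1$ is fresh, Lemma 10 gives $\hat w_k=J_kw_k+O(\eta)$.

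If $k-1$ is quiet, drop the term $\zeta_{k-1}(a)$ and replace $a_{<k}$ by $a_{<k-1}$, in both $w_k$ and $\hat w_k$. This changes each by at most $C\|a_{k-1}\|(\|a_{k-1}\|+\|a_k\|)\le C\rho\|a_{k-1}\|$. The modified vectors correspond under $J_k$ up to $O(\eta)$.

In both cases, Lemma 11(iv) gives

$$\operatorname{dist}(\hat w_k,J\mathcal E_k)\le C\rho\|a_{k-1}\|+O(\eta).$$

The spaces $\mathcal M_k$ are orthogonal, so these errors add in squares. The component of $\hat T[(Ja')^{d-1}]$ outside $J\mathcal A$ therefore has norm at most $C\rho$. Together with (12), this proves Proposition 7 and Theorem 2(a). ∎

## Appendix A. Gaussian and random matrix tools

We use four standard facts.

**(G1) Norm bound.** With probability at least $1-e^{-N}$, the multilinear form $T_N$ has norm at most a constant $C_d$. This follows from a $1/(2d)$-net in each argument.

**(G2) Conditioning.** Let $\Pi_t$ project onto the span of the first $t$ measured tensors. Given the first $t$ answers, $\Pi_t\mathcal W$ is determined and $(I-\Pi_t)\mathcal W$ is standard Gaussian on $\ker\Pi_t$. This follows by induction, since each measured tensor is determined by the past.

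**(G3) Isoperimetry.** Let $Z$ be Gaussian with covariance at most $\sigma^2I$, and suppose that $\mathbb P\{Z\in A\}\ge1/2$. Then $\mathbb P\{\operatorname{dist}(Z,A)>s\}\le e^{-s^2/(2\sigma^2)}$.

**(G4) Strong asymptotic freeness** [HT, Sc]. Fix $r$, and let $B$ be a fixed number of independent GOE matrices of size $N-r$ with off-diagonal variance $1/N$. Let $s$ be a free semicircular family with law $\tau$. For every matrix $Q$ of noncommutative polynomials, $\|Q(B)\|\to\|Q(s)\|$ in probability. In particular, if $Q(s)\succeq0$ and $\epsilon>0$, then $Q(B)\succeq-\epsilon I$ with probability tending to one.

Normalized traces converge to $\tau$ as well. Hence $\langle h_j,p(B)h_l\rangle\to\delta_{jl}\tau(p)$ in probability for independent vectors $h_j\sim\mathcal N(0,I/N)$ that are independent of $B$.

## Appendix B. Proof of Theorem 2(b)

Fix finitely many orthonormal seeds, including $\hat x$. Let $F_0$ be their span, $F_{-1}=0$, and $F_{k+1}=F_0\oplus V\mathrm{Sym}^{d-1}F_k$. For $\zeta\in\mathrm{Sym}^{d-1}F_k$, Definition 1 gives

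$$\hat T[\zeta]-V\zeta/\sqrt d\in F_{k-1}.\tag{13}$$

By induction, every vector of $F_k$ is a tree polynomial in the seeds. As the seeds and $k$ vary, these vectors are dense in $\mathcal F$. We may thus approximate a point of $\mathcal K$ using such vectors $a_i$, of norm less than one. It remains to show that tree polynomials in deterministic orthonormal vectors have the limiting Gram matrices given by $\hat T$.

Let $J_N$ send the seeds to these vectors. We extend it inductively to an isometry $F_k\to\mathbb R^N$ such that

$$T_N[J_N\zeta]-J_N\hat T[\zeta]\to0\quad\text{in probability, for }\zeta\in\mathrm{Sym}^{d-1}F_{k-1}.\tag{14}$$

The construction uses only the contractions in (14). These measure exactly the span of the monomials with at least $d-1$ factors in $J_NF_{k-1}$.

First, the two forms agree asymptotically on $F_k$. For monomials with at least $d-1$ factors in $F_{k-1}$, this is (14). On monomials with at least two factors in $F_k\ominus F_{k-1}$, the form $\hat T$ vanishes and $T_N$ tends to zero by (G2).

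Next, take an orthonormal basis $(\zeta_j)$ of $\mathrm{Sym}^{d-1}F_k\ominus\mathrm{Sym}^{d-1}F_{k-1}$. By (G2) and (3), the projections of $\sqrt d\,T_N[J_N\zeta_j]$ onto $(J_NF_k)^\perp$ are conditionally independent Gaussian vectors with covariance $I/N$. They are asymptotically orthonormal. Define the vectors $J_NV\zeta_j$ by orthonormalizing them. In view of (13), this gives (14) for $k+1$.

Applying (14) along a tree polynomial proves the required convergence. ∎
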